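# Secrecy at the Interference-Free Rate in the Weak-Interference Gaussian Cognitive Radio Channel with Two Stochastic Encoders

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Gaussian Cognitive Radio Channel (CRC), dirty paper coding lets the cognitive user communicate as fast as if the primary user were silent. This paper asks how much of that rate can be kept secret from the primary receiver when the primary transmitter helps by randomizing. A stochastic primary encoder gives rise to two kinds of cognition: the cognitive transmitter may know only the primary *message*, or also the transmitted *codeword*. For weak interference at the primary receiver, and with the cognitive rate at its interference-free value, the optimal trade-off between the primary rate and the equivocation of the cognitive message is found exactly in both cases. For codeword cognition the characterization includes the equivocation of the primary message as well. If the weak cross link is nonzero, perfect secrecy at the interference-free rate is impossible with message cognition, whereas with codeword cognition it is possible exactly when an explicit threshold is met. The converse for codeword cognition rests on a rigidity property of dirty paper coding. For any interference of bounded power, every capacity-achieving code reveals Costa's auxiliary sequence, in the sense that a further noisy observation of that sequence gives the receiver vanishing information per symbol. Finally, for codeword cognition with only the cognitive message confidential, the whole capacity-equivocation region is determined within 3/2 bits for all channel parameters.**

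***Keywords*—Cognitive Radio Channel; Capacity-Equivocation Region; Stochastic Encoding; Dirty Paper Coding.**

## I. INTRODUCTION

A cognitive radio shares a frequency band with a licensed user and exploits what it knows about that user's transmission. In the information theoretic model of Devroye, Mitran and Tarokh [1], a genie gives the primary message to the cognitive transmitter in advance. On the Gaussian channel, this knowledge allows the primary signal to be neutralized by dirty paper coding [2], so the cognitive user can reach the capacity of its own link without interference. When the interference at the primary receiver is weak, dirty paper coding combined with relaying achieves the whole capacity region [3], [4].

Sharing a band also exposes each message to the other receiver. Secrecy in cognitive channels, measured by Wyner's equivocation [5], was studied by Liang et al. [6] for a cognitive receiver that decodes both messages. Farsani and Ebrahimpour [7] treated the CRC itself. For a confidential cognitive message, they found the capacity-equivocation region of the Gaussian channel with weak interference, and the secrecy capacity region for all gains. Their primary encoder is deterministic, and they suggest two stochastic encoders as a next step. In their region, whenever the cross link to the primary receiver is nonzero, a fixed part of the interference-free rate leaks, however much power the primary user has.

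A randomizing helper is known to reduce such leakage. Cooperative jamming [8] and noise forwarding [9] were unified by Tang et al. [10], who gave inner and outer bounds for the wiretap channel with an independent helper. That channel has half a secure degree of freedom for almost all gains [11]. Li and Chen [12] showed that common randomness at the transmitters removes this loss in terms of generalized degrees of freedom. For a prescribed i.i.d. Gaussian interference known to the transmitter, Mitrpant et al. [13] observed that dirty paper coding itself conceals the message, and El-Halabi et al. [14] bounded the secrecy capacity of the degraded channel within half a bit.

In this paper, we ask whether the cognitive user can have secrecy *without giving up any of its interference-free rate*, and what this costs the primary user. The question exposes a distinction that is invisible in [7]. With a deterministic primary encoder, knowing the message is the same as knowing the codeword. With a stochastic one it is not, and the two cases have different answers. We obtain both answers exactly for weak interference, with no restriction on how the primary transmitter randomizes. To our knowledge, these are the first exact results for the Gaussian CRC with two stochastic encoders. For codeword cognition and a confidential cognitive message, we also approximate the rest of the region within a constant gap, for all gains.

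The coding schemes combine ideas from [2], [7], [9], [10] and [13]. The main contribution is the converse, which must cover jamming signals of arbitrary distribution, including codebooks and lattices. Its first step is the fact that a capacity-achieving code acts like Gaussian noise. This fact was used by Bustin, Poor and Shamai [15] and by Polyanskiy and Wu [16] to find the corner points of the interference channel, and we follow the transportation argument of [16]. The second step, which we believe to be new, shows that the receiver of any optimal dirty paper code learns Costa's auxiliary sequence.

Section II defines the models, and Section III presents the results. Several proofs are collected in the Appendix.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are natural, so one bit equals $\log 2$. We write $\psi(x)=\frac12\log(1+x)$ and $[x]_+=\max\{x,0\}$. The order $\preceq$ is the positive semidefinite order, and $e_1,e_2$ are the unit vectors of $\mathbb R^2$. The symbol $\tilde Z$ denotes fresh standard Gaussian noise. The Gaussian CRC is

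$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2, \tag{1}$$

where $Z_1,Z_2$ are independent standard Gaussian variables. User 1 is cognitive and user 2 is primary. The interference is *weak* if $|b|\le1$. No condition is placed on $a$.

***Definition 1:*** A length-$n$ code has independent uniform messages $M_1,M_2$ and a decoder for $M_i$ at receiver $i$. The primary transmitter draws $X_2^n$ from a distribution that depends on $M_2$. The cognitive transmitter draws $X_1^n$ from a distribution that depends on

- $(M_1,M_2)$, in the case of *message cognition*;
- $(M_1,M_2,X_2^n)$, in the case of *codeword cognition*.

The inputs satisfy $\mathbb E\|X_i^n\|^2\le nP_i$, where $P_1,P_2>0$.

Message cognition is a special case of codeword cognition, and in both cases $M_1$ is independent of $(M_2,X_2^n)$. Under codeword cognition we may let the cognitive transmitter know all the randomness of the primary encoder, since it can resample that randomness given $(M_2,X_2^n)$.

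***Definition 2:*** A quadruple $(R_1,R_2,R_{e,1},R_{e,2})\in\mathbb R_+^4$ is *achievable* if there is a sequence of codes of growing length with rates tending to $(R_1,R_2)$, vanishing average error probabilities, and

$$\liminf\tfrac1nH(M_1|Y_2^n)\ge R_{e,1},\qquad \liminf\tfrac1nH(M_2|Y_1^n)\ge R_{e,2}.$$

The achievable quadruples form the *capacity-equivocation region*, which is closed by a diagonal argument. If only $M_1$ is confidential, $R_{e,2}$ is dropped. As in [7], $M_i$ has *perfect secrecy* if $R_{e,i}=R_i$.

Our results involve the constants

$$\alpha=\frac{P_1}{1+P_1},\quad \gamma_1=\frac{a^2}{1+P_1},\quad \gamma_2=\frac1{1+b^2P_1},\quad \gamma_3=\alpha\gamma_1+(1-\alpha ab)^2. \tag{2}$$

For $i=1,2$, the number $\gamma_i$ is the signal-to-noise ratio (SNR) per unit power at which receiver $i$ sees $X_2$ when it treats $X_1$ as noise. The number $\gamma_3$ is the value of $c^2/P_1+(1-cb)^2$ at $c=\alpha a$. The minimum of this expression over $c$ is $\gamma_2$, so $\gamma_3\ge\gamma_2$.

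The converse uses auxiliary observers. For a $2\times2$ matrix $\Gamma\succeq0$, let $Y_\Gamma^n$ have the letters $\Gamma^{1/2}(X_{1,t},X_{2,t})^{\mathsf T}+\tilde Z_t$. An observation through a matrix $H$ in standard Gaussian noise is equivalent to $Y^n_{H^{\mathsf T}H}$. Thus the matrices of independent observations add, and receiver $i$ corresponds to

$$\Gamma_i=u_iu_i^{\mathsf T},\qquad u_1=(1,a)^{\mathsf T},\quad u_2=(b,1)^{\mathsf T}.$$

Let $T$ be a constant, $M_2$, or $(M_1,M_2)$, and put $I_T(\Gamma)=\frac1nI(X_1^n,X_2^n;Y_\Gamma^n|T)$. The observations are conditionally independent given the inputs. Hence, for $\Gamma\preceq\Gamma'$ and $\Delta\succeq0$, the chain rule gives

$$0\le I_T(\Gamma'+\Delta)-I_T(\Gamma')\le I_T(\Gamma+\Delta)-I_T(\Gamma)\le I_T(\Delta)\le\tfrac12(P_1+P_2)\|\Delta\|. \tag{3}$$

In particular, these functions are Lipschitz, uniformly over all codes.

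***Definition 3:*** A *full-rate sequence* is a sequence of codes with codeword cognition whose cognitive rate tends to $\psi(P_1)$ and whose error probability at receiver 1 vanishes. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $I_T$ converges for the three choices of $T$. We call the limits $F_0$, $F$ and $G$, respectively, and put

$$\varphi_0(\gamma)=F_0(\gamma e_2e_2^{\mathsf T}),\qquad \varphi(\gamma)=F(\gamma e_2e_2^{\mathsf T})=G(\gamma e_2e_2^{\mathsf T}).$$

The last equality holds because $M_1$ is independent of $(M_2,X_2^n)$. The limits are Lipschitz and satisfy (3). Moreover,

$$F_0(\Gamma)-F(\Gamma)=\lim\tfrac1nI(M_2;Y_\Gamma^n),\qquad F(\Gamma)-G(\Gamma)=\lim\tfrac1nI(M_1;Y_\Gamma^n|M_2). \tag{4}$$

## III. MAIN RESULTS

We first describe the structure that the interference-free rate imposes on a code. Define the orthogonal vectors $v=(1,\alpha a)^{\mathsf T}$ and $k=(-\alpha a,1)^{\mathsf T}$, and the function

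$$\sigma(\Gamma)=\Gamma_{22}-\frac{P_1\Gamma_{12}^2}{1+P_1\Gamma_{11}}.$$

Note that $\sigma(\Gamma_1)=\gamma_1$ and $\sigma(\Gamma_2)=\gamma_2$.

***Theorem 1)*** *For any channel gains, every full-rate sequence has the following properties.*

*(i) If $\Gamma_{11}\le1$, then*

$$F(\Gamma)=\psi(P_1\Gamma_{11})+\varphi(\sigma(\Gamma)),\qquad F_0(\Gamma)=\psi(P_1\Gamma_{11})+\varphi_0(\sigma(\Gamma)).$$

*(ii) For all $\kappa,t\ge0$,*

$$G(\Gamma_1+\kappa e_2e_2^{\mathsf T}+tvv^{\mathsf T})=\varphi(\gamma_1+\kappa).$$

*(iii) For every $\Gamma\succeq0$,*

$$G(\Gamma)\le\varphi\big(\max\{\gamma_1,\ \alpha\gamma_1+k^{\mathsf T}\Gamma k\}\big).$$

*Proof of Theorem 1)* Part (i) is proved in the Appendix. For part (ii), observe that

$$I(M_1;Y_\Gamma^n|M_2)\le I(M_1;Y_\Gamma^n|M_2,X_2^n)\le n\psi(P_1\Gamma_{11}).$$

Together with (4) and part (i), this gives

$$G(\Gamma)\ge\varphi(\sigma(\Gamma))\qquad\text{whenever }\Gamma_{11}\le1. \tag{5}$$

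Let $\Gamma^\kappa=\Gamma_1+\kappa e_2e_2^{\mathsf T}$. This observer is at least as strong as receiver 1, so it decodes $M_1$. Hence $F(\Gamma^\kappa)-G(\Gamma^\kappa)=\psi(P_1)$, and part (i) gives

$$G(\Gamma^\kappa)=\varphi(\gamma_1+\kappa). \tag{6}$$

Now take $\kappa>0$. Then $\Gamma^\kappa$ is positive definite, so $\Gamma^\kappa-\epsilon vv^{\mathsf T}\succeq0$ for some $\epsilon\in(0,1)$. Removing this part of the observation does not change $\sigma$. Indeed, since $P_1/(1+P_1(1-\epsilon))=\alpha/(1-\epsilon\alpha)$,

$$\sigma(\Gamma^\kappa-\epsilon vv^{\mathsf T})=\kappa+a^2(1-\epsilon\alpha^2)-\alpha a^2(1-\epsilon\alpha)=\kappa+\gamma_1.$$

By (5) and (6), $G(\Gamma^\kappa-\epsilon vv^{\mathsf T})\ge G(\Gamma^\kappa)$. So the increment of $G$ from $\Gamma^\kappa-\epsilon vv^{\mathsf T}$ to $\Gamma^\kappa$ is zero. By (3), every subsequent increment by $\epsilon vv^{\mathsf T}$ is zero too. This proves (ii) for $\kappa>0$, and the case $\kappa=0$ follows by continuity.

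For part (iii), we have $k^{\mathsf T}\Gamma^\kappa k=(1-\alpha)\gamma_1+\kappa$. Choose $\kappa$ so that this exceeds $k^{\mathsf T}\Gamma k$. In the basis $(v,k)$, the matrix $\Gamma^\kappa+tvv^{\mathsf T}-\Gamma$ has a positive $(k,k)$ entry, and only its $(v,v)$ entry depends on $t$. It is therefore positive semidefinite for large $t$, and (ii) gives $G(\Gamma)\le\varphi(\gamma_1+\kappa)$. Let $\kappa$ decrease to $[k^{\mathsf T}\Gamma k-(1-\alpha)\gamma_1]_+$. ∎

***Corollary 1)*** *Consider any sequence of codes with codeword cognition, cognitive rate tending to $\psi(P_1)$, and vanishing error probability at receiver 1. Let $V^n=X_1^n+\alpha aX_2^n$. Then, for every $t>0$,*

$$\tfrac1nI\big(V^n;\sqrt t\,V^n+\tilde Z^n\,\big|\,Y_1^n,M_2\big)\to0.$$

*Proof of Corollary 1)* Adding $M_1$ to the conditioning changes the left side by $o(1)$, by Fano's inequality. Every subsequential limit is then $G(\Gamma_1+tvv^{\mathsf T})-G(\Gamma_1)=0$. ∎

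***Remark 1:*** If $M_2$ is constant, $X_2^n$ is an arbitrary interference of bounded power, and $V^n$ is Costa's auxiliary sequence. The corollary says that all capacity-achieving dirty paper codes reveal this same sequence, however they were constructed.

We next give an inner bound. It adapts the binning scheme of [7, Th. 4] to a primary signal that the primary receiver does not fully decode.

***Theorem 2)*** *Let $(C,U,V,X_1,X_2)$ be zero-mean jointly Gaussian and independent of the channel noise. Suppose that $\mathbb EX_i^2\le P_i$ and that the covariance of $(U,V)$ given $(C,X_2)$ is nonsingular. With codeword cognition, the triple $(R_1,R_2'+R_2'',R_{e,1})$ is achievable if $R_{e,1}\le R_1$ and*

$$\begin{aligned}
R_2'&<I(C;Y_2),\\
R_1&<I(V;Y_1)-I(V;C,X_2)=:r_1,\\
R_2''&<I(U;Y_2|C)-I(U;X_2|C)=:r_2,\\
R_1+R_2''&<r_1+r_2-I(U;V|C,X_2),\\
R_{e,1}&<I(V;Y_1)-I(V;C,U,Y_2).
\end{aligned} \tag{7}$$

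*The first condition is not needed if $R_2'=0$, nor the last if $R_{e,1}=0$. If $R_2''=0$, one may omit $U$ together with the third and fourth conditions.*

The proof is in the Appendix. In this scheme, the primary transmitter sends a codeword plus white Gaussian noise of variance $\operatorname{Var}(X_2|C)$.

We now come to the exact results. For $0\le p\le P_2$, define

$$\rho(\gamma,p)=\psi(\gamma P_2)-\psi(\gamma p),\qquad L(\gamma,p)=\big[\psi(b^2P_1+p)-\psi(\gamma p)\big]_+. \tag{8}$$

The parameter $p$ is the power that the primary user devotes to randomization, and $L$ will be the leakage rate of $M_1$. The function $\rho$ is nondecreasing in $\gamma$. We also use the identity $\psi(b^2P_1+p)=\psi(b^2P_1)+\psi(\gamma_2p)$.

***Theorem 3)*** *Let $|b|\le1$, assume codeword cognition, and put $\gamma_{\mathrm c}=\max\{\gamma_1,\gamma_3\}$. A quadruple $(\psi(P_1),R_2,R_{e,1},R_{e,2})\in\mathbb R_+^4$ is achievable if and only if, for some $p\in[0,P_2]$,*

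$$\begin{aligned}
R_2&\le\rho(\gamma_2,p),\\
R_{e,1}&\le\psi(P_1)-L(\gamma_{\mathrm c},p),\\
R_{e,2}&\le\min\big\{R_2,\ [\rho(\gamma_2,p)-\rho(\gamma_1,p)]_+\big\}.
\end{aligned} \tag{9}$$

*Proof of Theorem 3)* We start with the converse. The codes form a full-rate sequence. By Lemma 2 in the Appendix, there is $p\in[0,P_2]$ such that

$$\varphi(\gamma)-\varphi(\gamma_2)\le\psi(\gamma p)-\psi(\gamma_2p)\qquad\text{for all }\gamma\ge0, \tag{10}$$

$$\varphi_0(\gamma')-\varphi_0(\gamma)\le\psi(\gamma'P_2)-\psi(\gamma P_2)\qquad\text{for }\gamma\le\gamma'. \tag{11}$$

Since $|b|\le1$, Theorem 1(i) applies to both receivers. By (4),

$$\tfrac1nI(M_2;Y_i^n)\to\varphi_0(\gamma_i)-\varphi(\gamma_i),\qquad i=1,2. \tag{12}$$

Fano's inequality, with (10) and (11) at $\gamma=0$, gives $R_2\le\rho(\gamma_2,p)$.

Receiver 2 decodes $M_2$, so $H(M_1|Y_2^n)\le H(M_1)-I(M_1;Y_2^n|M_2)+o(n)$. Thus

$$R_{e,1}\le\psi(P_1)-F(\Gamma_2)+G(\Gamma_2)=\psi(P_1)-\psi(b^2P_1)-\varphi(\gamma_2)+G(\Gamma_2). \tag{13}$$

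Since $k^{\mathsf T}\Gamma_2k=(1-\alpha ab)^2$, Theorem 1(iii) gives $G(\Gamma_2)\le\varphi(\gamma_{\mathrm c})$. Substituting this in (13), and using (10) and $R_{e,1}\le\psi(P_1)$, proves the second inequality of (9).

Finally, $H(M_2|Y_1^n)\le I(M_2;Y_2^n)-I(M_2;Y_1^n)+o(n)$. By (4), $\varphi_0-\varphi$ is nondecreasing, so (12) forces $R_{e,2}=0$ when $\gamma_1\ge\gamma_2$. When $\gamma_1<\gamma_2$, relations (10)–(12) give $R_{e,2}\le\rho(\gamma_2,p)-\rho(\gamma_1,p)$. The bound $R_{e,2}\le R_2$ is immediate.

We turn to achievability. If $\gamma_1>\gamma_3$, then $\gamma_1>\gamma_2$, the bound on $R_{e,2}$ is zero, and Lemma 3(a) in the Appendix applies.

Suppose that $\gamma_{\mathrm c}=\gamma_3$. Apply Theorem 2 without $U$. Take $C$, $S$, $X_1$ independent with variances $P_2-p$, $p$, $P_1$, and set

$$X_2=C+S,\qquad V=X_1+\alpha aX_2.$$

Then $r_1=\psi(P_1)$ by Costa's calculation [2], and $I(C;Y_2)=\rho(\gamma_2,p)$. Given $C$, the pair $(V,Y_2-bV)$ is equivalent to

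$$\big(\alpha aS+X_1,\ (1-\alpha ab)S+Z_2\big),$$

which observes $S$ at total SNR $\gamma_3$ per unit power. Consequently,

$$I(V;C,Y_2)-I(V;C,X_2)=I(V,S;Y_2|C)-I(S;V,Y_2|C)=\psi(b^2P_1+p)-\psi(\gamma_3p).$$

This achieves the first two bounds of (9).

It remains to achieve $R_{e,2}$ when $\gamma_1<\gamma_2$. Index the primary codebook by $(M_2,J)$, where $J$ is uniform local randomness whose rate approaches

$$r=\min\{\rho(\gamma_1,p),\ \rho(\gamma_2,p)-R_2\}$$

from below. Omit $J$ if $r=0$. For the random codebook, $J$ can be decoded from $(M_2,\sqrt{\gamma_1}X_2^n+\tilde Z^n)$, since $r\le\rho(\gamma_1,p)$. We add this requirement when the codebook is fixed in the proof of Theorem 2.

As all rate and power margins tend to zero, we obtain a full-rate sequence. Given $(M_2,J)$, the signal $X_2^n$ is white Gaussian with variance tending to $p$. Therefore $\varphi(\gamma_1)=r+\psi(\gamma_1p)$. By (11) and (12), the leakage rate of $M_2$ is at most $\rho(\gamma_1,p)-r$. Its equivocation rate is thus at least

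$$R_2-\rho(\gamma_1,p)+r=\min\{R_2,\ \rho(\gamma_2,p)-\rho(\gamma_1,p)\}.\qquad∎$$

If the genie reveals only the message, the trade-off for $M_1$ has the same form with a different constant.

***Theorem 4)*** *Let $|b|\le1$, assume message cognition, and let only $M_1$ be confidential. Put*

$$\gamma_{\mathrm m}=\begin{cases}\max\{\gamma_2,\min\{1,\gamma_1\}\},&a\ne0,\\ 1,&a=0.\end{cases}$$

*A triple $(\psi(P_1),R_2,R_{e,1})\in\mathbb R_+^3$ is achievable if and only if, for some $p\in[0,P_2]$,*

$$R_2\le\rho(\gamma_2,p),\qquad R_{e,1}\le\psi(P_1)-L(\gamma_{\mathrm m},p). \tag{14}$$

*Proof of Theorem 4)* The bound on $R_2$ and relations (10) and (13) remain valid. For the converse, it therefore suffices to show that $G(\Gamma_2)\le\varphi(\gamma_{\mathrm m})$.

The inputs are now independent given $(M_1,M_2)$. With $N^n=X_1^n+Z_1^n$, we have

$$I(X_1^n;N^n|M_1,M_2)=I(X_1^n;N^n|M_2,X_2^n)-I(M_1;N^n|M_2,X_2^n)=o(n).$$

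Here the first term on the right is at most $n\psi(P_1)$, and the second is $n\psi(P_1)-o(n)$ by Fano's inequality. So $G(e_1e_1^{\mathsf T})=0$, and (3) gives $G(te_1e_1^{\mathsf T})=0$ for all $t$.

If $\kappa>\Gamma_{22}$, then $\Gamma\preceq\operatorname{diag}(t,\kappa)$ for large $t$, and (3) gives $G(\Gamma)\le\varphi(\kappa)$. Conversely, conditioning on $X_1^n$ shows that $G(\Gamma)\ge\varphi(\Gamma_{22})$. Hence

$$G(\Gamma)=\varphi(\Gamma_{22}),\qquad\text{and in particular}\quad G(\Gamma_2)=\varphi(1).$$

This settles the case $a=0$. If $a\ne0$, comparison with (6) gives $\varphi(a^2+\kappa)=\varphi(\gamma_1+\kappa)$ for all $\kappa\ge0$. Since $a^2>\gamma_1$ and $\varphi$ is nondecreasing, $\varphi$ is constant on $[\gamma_1,\infty)$. Thus $\varphi(1)=\varphi(\min\{1,\gamma_1\})\le\varphi(\gamma_{\mathrm m})$.

For achievability, use Lemma 3(b) if $\gamma_1\ge\gamma_2$ and Lemma 3(c) if $a=0$. In the remaining case, $\gamma_{\mathrm m}=\gamma_2$ and $L(\gamma_2,p)=\psi(b^2P_1)$ for every $p$. It is then enough to take $p=0$, which is the deterministic primary encoder of [7, Th. 7]. ∎

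These two theorems answer the question posed in the Introduction.

***Corollary 2)*** *Let $0<|b|\le1$. With message cognition, $M_1$ cannot be sent with perfect secrecy at rate $\psi(P_1)$. With codeword cognition, it can be if and only if*

$$(\gamma_{\mathrm c}-1)P_2\ge b^2P_1. \tag{15}$$

*In that case, put $p^*=b^2P_1/(\gamma_{\mathrm c}-1)$. The largest accompanying primary rate is $\rho(\gamma_2,p^*)$. If $M_2$ must also have perfect secrecy, it is $[\rho(\gamma_2,p^*)-\rho(\gamma_1,p^*)]_+$.*

*Proof of Corollary 2)* We have $L(\gamma,p)=0$ exactly when $(\gamma-1)p\ge b^2P_1$. This is impossible for $\gamma=\gamma_{\mathrm m}\le1$. The bounds on $R_2$ and $R_{e,2}$ in (9) are nonincreasing in $p$, so the smallest admissible $p$ is the best. ∎

***Remarks 2:***

1. We have $\gamma_{\mathrm c}>1$ exactly when $a^2>1+P_1$ or $a^2(1+b^2P_1)>2ab(1+P_1)$. If both inequalities fail, no amount of primary power satisfies (15).

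2. If $0<a^2\le(1+P_1)/(1+b^2P_1)$, then $\gamma_{\mathrm m}=\gamma_2$. In this range, private randomization by the primary user does not improve the trade-off (14) at all. The jump of $\gamma_{\mathrm m}$ at $a=0$ arises because receiver 1 must resolve any private jamming that reaches it, however faint.

3. The region of [7, Th. 7] does not depend on $a$, but here even the sign of $a$ matters. Take $P_1=P_2=20$ and $b=1/2$, so that $\psi(P_1)\approx2.20$ bits. For $a=\pm1$, the largest equivocation of $M_1$ at this rate is about $0.90$ bit, both with a deterministic primary encoder and with message cognition. With codeword cognition, it is about $1.29$ bits for $a=1$. For $a=-1$ it is the full rate, and the primary user can simultaneously send about $0.68$ bit, or about $0.33$ bit with perfect secrecy.

We finally consider lower cognitive rates and arbitrary $b$. For a matrix $B\succeq0$, put

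$$\Sigma(B)=B-\frac{Bu_2u_2^{\mathsf T}B}{1+u_2^{\mathsf T}Bu_2},\qquad s^*=\max_{B_{11}\le P_1,\ B_{22}\le P_2}u_1^{\mathsf T}\Sigma(B)u_1.$$

Also put $A_\beta=\big(|b|\sqrt{(1-\beta)P_1}+\sqrt{P_2}\big)^2$. Let $\mathcal O$ be the set of triples in $\mathbb R_+^3$ with $R_{e,1}\le\min\{R_1,\psi(s^*)\}$ and

$$\begin{cases}
R_1\le\psi(\beta P_1),\ \ R_2\le\psi\Big(\dfrac{A_\beta}{1+b^2\beta P_1}\Big)\ \text{ for some }\beta\in[0,1],&\text{if }|b|\le1,\\[2mm]
R_1\le\psi(P_1),\ \ R_1+R_2\le\psi(A_0),&\text{if }|b|>1.
\end{cases} \tag{16}$$

***Theorem 5)*** *Assume codeword cognition and let only $M_1$ be confidential. For all $a,b,P_1,P_2$, the capacity-equivocation region is contained in $\mathcal O$. Conversely, if each coordinate $R$ of a point of $\mathcal O$ is replaced by $[R-\frac32\log2]_+$, the resulting triple is achievable.*

The proof is in the Appendix.

***Remark 3:*** The constraints (16) do not involve secrecy. Up to a constant, therefore, secrecy costs nothing until the secret rate reaches $\psi(s^*)$. For $b\ne0$, taking $B$ of rank one along $(1,-b)$ gives $s^*\ge(1-ab)^2\min\{P_1,P_2/b^2\}$. Thus, for every $ab\ne1$ and $P_1=P_2=P\to\infty$, the cognitive user can send $\frac12\log P-O(1)$ with perfect secrecy. With a deterministic primary encoder, this rate never exceeds $[-\log|b|]_+$ [7, Cor. 3].

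## CONCLUSION

Once the primary transmitter randomizes, it matters whether the cognitive transmitter knows the primary message or the primary codeword. For the Gaussian CRC with weak interference, we found in both cases how much of the interference-free cognitive rate can be kept secret and what this costs the primary user. The converse for codeword cognition follows from the fact that every optimal dirty paper code reveals Costa's auxiliary sequence. For codeword cognition with a confidential cognitive message, we also located the entire region within 3/2 bits for all gains.

The exact results are limited to $|b|\le1$ and $R_1=\psi(P_1)$. The exact region at lower cognitive rates or under strong interference remains open, as does the equivocation of the primary message under message cognition.

## APPENDIX

***Proof of Theorem 1(i))*** We use the following form of the entropy continuity estimate of [16].

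*Lemma 1)* Let $A,B\in\mathbb R^n$ have finite second moments, with $\mathbb E\|A-B\|^2\le n\epsilon^2$. Let $Z\sim\mathcal N(0,\tau I)$ be independent of $(A,B,T)$. Then

$$|h(A+Z|T)-h(B+Z|T)|\le n\Big(\frac\epsilon{\sqrt\tau}+\frac{\epsilon^2}{2\tau}\Big).$$

*Proof of Lemma 1)* Condition on $T$, and let $e^{-\Phi}$ be the density of $B+Z$. Then $\nabla\Phi(y)=\mathbb E[Z|B+Z=y]/\tau$, and

$$\nabla^2\Phi(y)=I/\tau-\operatorname{Cov}(B|B+Z=y)/\tau^2\preceq I/\tau.$$

Hence $\mathbb E\|\nabla\Phi(B+Z)\|^2\le n/\tau$, and

$$h(A+Z)\le\mathbb E\Phi(A+Z)\le h(B+Z)+\mathbb E\langle\nabla\Phi(B+Z),A-B\rangle+\frac{\mathbb E\|A-B\|^2}{2\tau}.$$

Average over $T$, apply the Cauchy–Schwarz inequality, and exchange the roles of $A$ and $B$. ∎

Let $N^n=X_1^n+Z_1^n$ and $\nu=\mathcal N(0,(1+P_1)I)$. Fano's inequality gives

$$n\psi(P_1)-o(n)\le I(M_1;Y_1^n|M_2,X_2^n)\le h(N^n|M_2,X_2^n)-h(Z_1^n).$$

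Since $\mathbb E\|N^n\|^2\le n(1+P_1)$, it follows that $\mathbb E\,D(P_{N^n|M_2,X_2^n}\|\nu)=o(n)$.

Talagrand's inequality [17] states that the quadratic Wasserstein distance satisfies $W_2^2(\mu,\nu)\le2(1+P_1)D(\mu\|\nu)$ for every $\mu$. Applying it conditionally, we obtain a vector $N_*^n\sim\nu$, independent of $(M_2,X_2^n)$, with

$$\mathbb E\|N^n-N_*^n\|^2=o(n). \tag{A~1}$$

Suppose that $s=\Gamma_{11}\in(0,1)$. Put $\lambda=\Gamma_{12}/s$ and $\kappa=\Gamma_{22}-\Gamma_{12}^2/s$. Then $Y_\Gamma^n$ is equivalent to the pair

$$N^n+\lambda X_2^n+Z'^n,\qquad W^n=\sqrt\kappa X_2^n+\tilde Z^n,$$

where $Z'^n$ is independent white Gaussian noise of variance $1/s-1>0$. For $T$ constant or $T=M_2$,

$$nI_T(\Gamma)=I(X_2^n;W^n|T)+h(N^n+\lambda X_2^n+Z'^n|W^n,T)-\tfrac n2\log(2\pi e/s).$$

By (A~1) and Lemma 1, replacing $N^n$ by $N_*^n$ changes the right side by $o(n)$. The vector $N_*^n+Z'^n$ is white Gaussian of variance $P_1+1/s$ and is independent of $(X_2^n,W^n,T)$. After the replacement, the right side therefore equals

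$$n\psi(P_1s)+I\big(X_2^n;\,W^n,\ \lambda X_2^n+N_*^n+Z'^n\,\big|\,T\big).$$

The two observations of $X_2^n$ have total SNR $\kappa+\lambda^2/(P_1+1/s)=\sigma(\Gamma)$. This proves (i) for $0<\Gamma_{11}<1$, and the endpoints follow by continuity. ∎

***Proof of Theorem 2)*** We use the random binning method of [18].

*Reductions.* Scaling $(C,U,V,X_1,X_2)$ by a factor slightly below one makes the power constraints strict. Next, replace $U$ and $V$ by finite quantizations. All mutual informations in (7) are finite, so the strict inequalities persist for sufficiently fine quantizers.

We need the following fact [18, Th. 1]. Suppose that jointly i.i.d. finite-alphabet sequences are binned independently and uniformly at random. Suppose also that, for every nonempty subset of them, the total binning rate is below their joint conditional entropy given the side information. Then the bin indices are asymptotically uniform and independent of the side information, in expected total variation. The usual second moment proof applies to side information on any alphabet.

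*Ideal experiment.* Draw an i.i.d. codebook $C^n(m_2')$ of rate $R_2'$, and a uniform $M_2'$. Given $C^n(M_2')$, generate $(U,V,X_1,X_2,Y_1,Y_2)^n$ memorylessly from the prescribed law. Assign independent random bin indices as follows:

- to $V^n$, indices $(M_1',M_1'',D_1)$ of rates $R_{e,1}$, $R_1-R_{e,1}$ and $H(V|Y_1)+\epsilon$;
- to $U^n$, indices $(M_2'',D_2)$ of rates $R_2''$ and $H(U|C,Y_2)+\epsilon$.

Put $M_1=(M_1',M_1'')$ and $M_2=(M_2',M_2'')$. For small $\epsilon$, the conditions (7) have three consequences.

1. Receiver 2 decodes $M_2'$. By the Slepian–Wolf theorem, it then recovers $U^n$ using $D_2$, and receiver 1 recovers $V^n$ using $D_1$.
2. The indices $(M_1,M_2'',D_1,D_2)$ are asymptotically uniform and independent of $(C^n,X_2^n)$.
3. If $R_{e,1}>0$, then $(M_1',D_1)$ is asymptotically uniform and independent of $(C^n,U^n,Y_2^n)$.

The generated sequences depend on the codebook and on $M_2'$ only through $C^n=C^n(M_2')$. So the codebook and $M_2'$ may be added to the side information in statements 2 and 3.

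*The code.* The primary transmitter generates $X_2^n$ from $C^n(M_2')$ as above. The indices $(M_1,M_2'',D_1,D_2)$ are now drawn uniformly and independently. The cognitive transmitter draws $X_1^n$ from its ideal conditional law given these indices and $(C^n,X_2^n)$. By statement 2, the total variation distance between the two experiments vanishes.

To enforce the power constraints, replace $X_1^n$ by zero when its energy exceeds $nP_1$. Also replace the mean sequence $\mathbb E[X_2^n|C^n]$ by zero when its energy exceeds $n(P_2-\operatorname{Var}(X_2|C))$. Both events have vanishing probability.

By averaging, we can fix the codebook, the binning and $(D_1,D_2)$ so that the error probabilities vanish and $M_1'$ is asymptotically independent of $(M_2,Y_2^n)$ in total variation. Then

$$H(M_1|Y_2^n)\ge H(M_1'|M_2,Y_2^n)\ge nR_{e,1}-o(n).\qquad∎$$

The next two lemmas were used in the proofs of Theorems 3 and 4.

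*Lemma 2)* Along a subsequence of any full-rate sequence, (10) and (11) hold for some $p\in[0,P_2]$.

*Proof of Lemma 2)* This is the single crossing property of the minimum mean square error [19]. Let $\Lambda_\gamma$ be the conditional covariance of $X_2^n$ given $(M_2,\sqrt\gamma X_2^n+\tilde Z^n)$, and put $m(\gamma)=\frac1n\mathbb E\operatorname{tr}\Lambda_\gamma$. The following standard identities hold [19], [20]:

$$\frac{d}{d\gamma}\,\frac1nI\big(X_2^n;\sqrt\gamma X_2^n+\tilde Z^n\big|M_2\big)=\frac{m(\gamma)}2,\qquad m'(\gamma)=-\frac1n\mathbb E\operatorname{tr}\Lambda_\gamma^2.$$

Linear estimation gives $m(\gamma)\le P_2/(1+\gamma P_2)$. The same bound without conditioning on $M_2$ proves (11).

Choose $p_n\in[0,P_2]$ with $m(\gamma_2)=p_n/(1+\gamma_2p_n)$. By Jensen's inequality, $m'\le-m^2$. So either $m\equiv0$, or $1/m(\gamma)-\gamma$ is nondecreasing. In both cases, $m(\gamma)-p_n/(1+\gamma p_n)$ is nonnegative for $\gamma<\gamma_2$ and nonpositive for $\gamma>\gamma_2$. Integrating, and passing to a subsequence with $p_n\to p$, gives (10). ∎

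*Lemma 3)* Let $|b|\le1$, $p\in[0,P_2]$ and $R_2\le\rho(\gamma_2,p)$. The triple $(\psi(P_1),R_2,\psi(P_1)-L(\gamma,p))$ is achievable in each of the following cases:

- (a) codeword cognition, $\gamma_1\ge\gamma_2$ and $\gamma=\gamma_1$;
- (b) message cognition, $\gamma_1\ge\gamma_2$ and $\gamma=\min\{1,\gamma_1\}$;
- (c) message cognition, $a=0$ and $\gamma=1$.

*Proof of Lemma 3)* We use noise forwarding [9], [10]. Draw independent Gaussian codebooks $c^n(m_2)$ and $s^n(j)$ with variances $P_2-p$ and $p$. The primary transmitter sends $c^n(M_2)+s^n(J)$, where $J$ is uniform and has rate

$$r=\min\{\psi(\gamma p),\ \psi(b^2P_1+p)\}.$$

The cognitive codewords are independent Gaussian vectors of variance $P_1$. They are indexed by $(m_1,j)$ in case (a), and by $m_1$ alone in cases (b) and (c). All variances and positive rates are reduced by arbitrarily small margins.

Averaged over the codebooks, each of the following steps is an ordinary Gaussian decoding problem below capacity.

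- Receiver 2 decodes $M_2$, since $R_2\le\rho(\gamma_2,p)$.
- In cases (a) and (b), receiver 1 successively decodes $M_2$, $J$ and $M_1$. This works because $R_2\le\rho(\gamma_1,p)$ and $r\le\psi(\gamma_1p)$. In case (c), it decodes $M_1$ directly.
- An observer of $(M_1,M_2,Y_2^n)$ decodes $J$. In case (a), it sees the codebook $\{bx_1^n(M_1,j)+s^n(j)\}_j$ of power $b^2P_1+p$. In the other cases, it subtracts the cognitive codeword and uses $r\le\psi(p)$.

Fix codebooks for which these error probabilities vanish, the power constraints hold, and $bX_1^n+s^n(J)$ has average power at most $b^2P_1+p$. Then

$$I(M_1;Y_2^n|M_2)=I(M_1,J;Y_2^n|M_2)-I(J;Y_2^n|M_1,M_2)\le n\big(\psi(b^2P_1+p)-r\big)+o(n).$$

As the margins vanish, the coefficient of $n$ tends to $L(\gamma,p)$. Since $H(M_1|Y_2^n)\ge H(M_1)-I(M_1;Y_2^n|M_2)$, the lemma follows. ∎

***Proof of Theorem 5)*** We prove the outer bound first. Let $B$ be the second moment matrix of the inputs, averaged over time. Fano's inequality and linear estimation of $Y_1$ from $Y_2$ give

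$$H(M_1|Y_2^n)\le I(X_1^n,X_2^n;Y_1^n|Y_2^n)+o(n)\le n\psi\big(u_1^{\mathsf T}\Sigma(B)u_1\big)+o(n).$$

The bounds (16) follow from the usual arguments [3], [4], which we repeat for stochastic encoders. Define $\beta\in[0,1]$ by

$$I(X_1^n;Y_1^n|M_2,X_2^n)=n\psi(\beta P_1).$$

Then $R_1\le\psi(\beta P_1)+o(1)$. Linear estimation of $X_1$ from $X_2$ gives $B_{12}^2\le(1-\beta)P_1P_2$. Also, $nR_2\le I(M_2,X_2^n;Y_2^n)+o(n)$.

If $|b|\le1$, the conditional entropy power inequality gives

$$h(Y_2^n|M_2,X_2^n)\ge\tfrac n2\log2\pi e(1+b^2\beta P_1).$$

Together with the Gaussian bound on $h(Y_2^n)$, this proves the bound on $R_2$.

If $|b|>1$, then given $X_2^n$, the output $Y_1^n$ is stochastically degraded with respect to $Y_2^n$. Hence $nR_1\le I(X_1^n;Y_2^n|M_2,X_2^n)+o(n)$. Adding the bound on $R_2$ gives $R_1+R_2\le\psi(A_0)+o(1)$.

For achievability, write $\eta=\frac12\log2$. Take a point of $\mathcal O$, and let $(\bar R_1,\bar R_2,\bar R_{e,1})$ be obtained by reducing each coordinate by $3\eta$ and clipping at zero. If $\bar R_1=0$, joint beamforming of $M_2$ suffices, so assume that $\bar R_1>0$.

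Let $\beta$ be as in (16) if $|b|\le1$, and let $\beta=1$ otherwise. Let $B^*$ attain $s^*$, and let $C$ be standard Gaussian. Set

$$X=\begin{pmatrix}X_1\\X_2\end{pmatrix}=\frac{C}{\sqrt2}\begin{pmatrix}\pm\sqrt{(1-\beta)P_1}\\ \sqrt{P_2}\end{pmatrix}+S,\qquad S\sim\mathcal N(0,K),\qquad K=\tfrac12\big(\beta P_1e_1e_1^{\mathsf T}+\Sigma(B^*)\big).$$

Here $S$ is independent of $C$, and the sign is that of $b$. The power constraints hold because $\Sigma(B^*)\preceq B^*$. Let $V=u_1^{\mathsf T}X+\tilde Z'$ and $U=u_2^{\mathsf T}X+\tilde Z''$, with independent standard Gaussian noises.

We record three estimates. First, $\operatorname{Var}(V|Y_1)\le2$ and $\operatorname{Var}(U|C,Y_2)\le2$. Second, $\operatorname{Var}(X_1|C,X_2)\ge\beta P_1/2$. Third, since $\Sigma(B^*)=((B^*)^{-1}+\Gamma_2)^{-1}$,

$$\operatorname{Cov}(X|C,U,Y_2)=(K^{-1}+2\Gamma_2)^{-1}\succeq\big(2(B^*)^{-1}+4\Gamma_2\big)^{-1}\succeq\tfrac14\Sigma(B^*).$$

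Singular matrices are handled by taking limits. Using also $u_2^{\mathsf T}\Sigma(B^*)u_2<1$, the five right sides of (7) are at least

$$\psi\Big(\frac{A_\beta}{3+b^2\beta P_1}\Big),\quad \psi\Big(\frac{\beta P_1}2\Big)-\eta,\quad \psi\Big(\frac{b^2\beta P_1}2\Big)-\eta,\quad \psi\Big(\frac{b^2\beta P_1}2\Big)-2\eta,\quad \psi\Big(\frac{s^*}4\Big)-\eta. \tag{A~2}$$

The second number is at least $\psi(\beta P_1)-2\eta$, and the fifth is at least $\psi(s^*)-3\eta$. They therefore accommodate $\bar R_1$ and $\bar R_{e,1}$. Omitting $U$ can only improve the fifth.

If $\bar R_2$ does not exceed the first number, omit $U$ and we are done. This always happens when $|b|\le1$, because the first number is then within $\frac12\log3$ of the bound on $R_2$ in (16).

Otherwise $|b|>1$ and $\bar R_2>0$, so $\bar R_1+\bar R_2\le\psi(A_0)-6\eta$. Since $A_0\le2(b^2P_1+P_2)$, the first and fourth numbers in (A~2) add up to at least

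$$\tfrac12\log\frac{3+b^2P_1+P_2}{3}-2\eta\ \ge\ \psi(A_0)-\tfrac12\log6-2\eta\ \ge\ \psi(A_0)-5\eta.$$

Take $R_2'$ equal to the first number and $R_2''=\bar R_2-R_2'$. Then $\bar R_1+R_2''$ is below the fourth number, and hence $R_2''$ is below the third. Theorem 2 and the closedness of the region complete the proof. ∎
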